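# A SHORT PROOF OF THE EQUIVALENCE THEOREM FOR UNCONSTRAINED LAGRANGIANS

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of Mangasarian's equivalence theorem under its original hypotheses. For a class of Lagrangians built from two differentiable functions of two variables, the theorem relates unconstrained stationary points to the Kuhn-Tucker points of a nonlinear program. It also relates them to local solutions under a constraint qualification, and to global solutions under generalized convexity. The first relation is reduced to inclusions between subsets of the plane, and these inclusions are shown to be necessary. The existence of multipliers, which the original proof quotes, is obtained from one minimization over a ball. No theorem of the alternative, separation theorem or implicit function theorem is used. The objective and constraints need be differentiable only at the point considered, except where the constraint qualification itself asks for more.

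## 1. INTRODUCTION

In 1973 Mangasarian [12], following work of Rockafellar (see [15]) and of Arrow, Gould and Howe [1], found a class of Lagrangians that turn the Kuhn-Tucker conditions into equations in unrestricted variables. His main result is the equivalence theorem [12, theorem 2.2], on which his duality theorems and algorithms are built. Its proof checks the passage between Kuhn-Tucker points and stationary points in each direction. It then quotes from [11] the necessity and the sufficiency of the Kuhn-Tucker conditions.

The difficulty lies in the necessity theorem, whose proof in [11] rests on theorems of the alternative and on the implicit function theorem. Many shorter proofs of multiplier rules have appeared since. The penalty proofs of McShane [14], Bertsekas and Ozdaglar [2], and Haeser and dos Santos [8] assume continuously differentiable data. So do Birbil, Frenk and Still [3], who use a form of Farkas' lemma, and May [13], who uses the inverse function theorem. Brezhneva, Tret'yakov and Wright [5] allow only linear equality constraints. None of these results covers the hypotheses of [12], which admit nonlinear equalities together with an objective and inequalities that are not continuous on any neighborhood of the solution. Blot [4] does admit such data, under a Mangasarian-Fromovitz condition with less smoothness of the equalities than we require. His proof uses Farkas' lemma and an implicit function theorem that depends on Brouwer's fixed point theorem.

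Our purpose is to prove the whole equivalence theorem, quoted parts included, from elementary calculus and compactness. The proof differs from that of [12] in two ways. First, both directions of the equivalence are read off from one description of the stationary points. This is a modest saving, since the verification in [12] is already elementary. Second, one short minimization argument replaces the theory behind the necessity theorem, for all four constraint qualifications to which [12] refers.

That argument owes much to earlier work. Penalization on a small ball is McShane's method [14]. Lowering the target value of the objective, so that a residual never vanishes, is an idea found in Clarke [6]. Using the signs of nearby constraint violations in place of Farkas' lemma follows Hestenes [9] and [2]. The ingredient we add is the explicit majorant A.3, which smooths the data and keeps the residual away from zero at the same time. Smooth bounds for functions differentiable at one point are known in general [16, proposition 8.5], but A.3 makes their construction unnecessary. The multiplier theorem itself is classical.

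The problem considered is

**1.1**
$$\text{minimize } f(x)\quad\text{subject to}\quad g_i(x)\le 0\ \ (1\le i\le m),\qquad g_i(x)=0\ \ (m<i\le k),$$

where $f,g_1,\dots,g_k:R^n\to R$. Its Kuhn-Tucker conditions at $(\bar x,\bar u)\in R^n\times R^k$ are

**1.2**
$$\nabla f(\bar x)+\sum_{i=1}^k\bar u_i\nabla g_i(\bar x)=0,\qquad \bar x\text{ is feasible},\qquad \bar u_i\ge 0,\ \ \bar u_ig_i(\bar x)=0\ \ (i\le m).$$

Juxtaposition of vectors denotes the scalar product, $|\cdot|$ is the Euclidean norm, and $t_+=\max(t,0)$.

Section 2 states the equivalence theorem, and section 3 states the constraint qualifications and the multiplier theorem. Section 4 treats the concrete Lagrangians of [12]. All proofs are in the appendix. The second order, duality and algorithmic results of [12] are not considered.

## 2. KUHN-TUCKER POINTS AND STATIONARY POINTS

Let $\lambda,\varphi:R^2\to R$ be differentiable, and let the subscripts 1 and 2 denote their partial derivatives. Put

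**2.1**
$$L(x,y)=f(x)+\sum_{i\le m}\lambda(g_i(x),y_i)+\sum_{i>m}\varphi(g_i(x),y_i),\qquad (x,y)\in R^n\times R^k.$$

A point is *stationary* if all first partial derivatives of $L$ vanish there.

Let $h$ be differentiable at $\bar x$. It is *pseudoconvex at* $\bar x$ if $\nabla h(\bar x)(x-\bar x)\ge0$ implies $h(x)\ge h(\bar x)$. It is *quasiconvex at* $\bar x$ if $h(x)\le h(\bar x)$ implies $h\le h(\bar x)$ on the segment from $\bar x$ to $x$. Convexity at $\bar x$ implies both properties. Pseudoconcavity and quasiconcavity are the same properties for $-h$. Affine functions have all four.

**2.2 Equivalence theorem** (Mangasarian [12]). *Let $f,g_1,\dots,g_k$ be differentiable at $\bar x$.*

*(a) Assume that*

- *(i) for each $\mu\ge0$ some $\eta$ satisfies $\lambda_1(0,\eta)=\mu$ and $\lambda_2(0,\eta)=0$, and for each $\xi<0$ some $\eta$ satisfies $\lambda_1(\xi,\eta)=\lambda_2(\xi,\eta)=0$;*
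- *(i′) for each real $\mu$ some $\eta$ satisfies $\varphi_1(0,\eta)=\mu$ and $\varphi_2(0,\eta)=0$.*

*Suppose that 1.2 holds for some $\bar u$, or that $\bar x$ is a local or global solution of 1.1 at which one of the constraint qualifications 3.1 holds. Then $(\bar x,\bar y)$ is stationary for some $\bar y\in R^k$.*

*(b) Assume that*

- *(ii) $\lambda_1(0,\eta)\ge0$ for all $\eta$, $\lambda_1(\xi,0)=0$ for all $\xi<0$, and every zero $(\xi,\eta)$ of $\lambda_2$ has $\xi\le0$ and $\xi\eta=0$;*
- *(ii′) every zero $(\xi,\eta)$ of $\varphi_2$ has $\xi=0$.*

*If $(\bar x,\bar y)$ is stationary, then 1.2 holds with*
$$\bar u_i=\lambda_1(g_i(\bar x),\bar y_i)\ \ (i\le m),\qquad \bar u_i=\varphi_1(g_i(\bar x),\bar y_i)\ \ (i>m).$$
*If moreover, at $\bar x$, $f$ is pseudoconvex, every $g_i$ is quasiconvex, and the $g_i$ with $i>m$ are also quasiconcave, then $\bar x$ is a global solution of 1.1.*

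The proof attaches to a differentiable function $\theta:R^2\to R$ the plane set

**2.3**
$$\Gamma(\theta)=\{(\xi,\theta_1(\xi,\eta))\mid \theta_2(\xi,\eta)=0\}.$$

This construction is familiar from the theory of generating families, or phase functions [10]. We compare $\Gamma(\lambda)$ and $\Gamma(\varphi)$ with

**2.4**
$$C=\{(\xi,\mu)\mid \xi\le0\le\mu,\ \xi\mu=0\},\qquad E=\{0\}\times R.$$

The comparison also shows exactly which Lagrangians can be used.

**2.5 Remark.** *Conditions i and i′ are the inclusions $C\subset\Gamma(\lambda)$ and $E\subset\Gamma(\varphi)$. Conditions ii and ii′ can be weakened to $\Gamma(\lambda)\subset C$ and $\Gamma(\varphi)\subset E$. Each pair of inclusions is necessary for the corresponding part of theorem 2.2 to hold for all problems 1.1.*

## 3. EXISTENCE OF MULTIPLIERS

Let $\bar x$ be feasible, and let the $g_i$ be differentiable there. Call a constraint *active* if $g_i(\bar x)=0$, and put
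$$Z=\{z\mid \nabla g_i(\bar x)z\le0\text{ for active } i\le m,\quad \nabla g_i(\bar x)z=0\text{ for } i>m\}.$$
The constraint qualifications meant in [12] are those of [11, pp. 171-173]. In our notation they are as follows.

**3.1 Constraint qualifications.**

- **Q1** (Kuhn-Tucker). Every $z\in Z$ is a positive multiple of the derivative at $0$ of a feasible arc $e:[0,1]\to R^n$ with $e(0)=\bar x$.
- **Q2** (weak Arrow-Hurwicz-Uzawa). The equality constraints are pseudoconvex and pseudoconcave at $\bar x$. Some $z\in Z$ has $\nabla g_i(\bar x)z<0$ for each active inequality that is not pseudoconcave at $\bar x$.
- **Q3** (modified Arrow-Hurwicz-Uzawa, or Mangasarian-Fromovitz). The equality constraints are continuously differentiable at $\bar x$, with linearly independent gradients there. Some $z\in Z$ has $\nabla g_i(\bar x)z<0$ for each active inequality.

The fourth, the weak reverse convex qualification, is the case $z=0$ of Q2. In Q3 it is enough that the partial derivatives exist near $\bar x$ and are continuous at $\bar x$. They are then bounded near $\bar x$, so the equality constraints are continuous near $\bar x$.

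**3.2 Multiplier theorem.** *Let $\bar x$ be a local solution of 1.1 at which $f,g_1,\dots,g_k$ are differentiable and Q1, Q2 or Q3 holds. Then 1.2 holds for some $\bar u$.*

Condition Q1 is used only to show that $\nabla f(\bar x)z\ge0$ on $Z$. At a local solution this inequality holds on the tangent cone of the feasible set, and hence on the closed convex hull of that cone. The proof therefore also covers Guignard's qualification [7], which says that this hull contains $Z$.

## 4. LAGRANGIANS GENERATED BY A FUNCTION OF ONE VARIABLE

The sets 2.3 are easy to compute for the Lagrangians of [12, section 5]. This recovers the part of [12, theorem 5.3] that is needed to apply the equivalence theorem.

**4.1 Theorem.** *Let $\psi:R\to R$ have a strictly increasing derivative, and put*
$$\lambda(\xi,\eta)=\psi((\alpha\xi+\eta)_+)-\psi(\eta),\qquad \varphi(\xi,\eta)=\psi(\alpha\xi+\eta)-\psi(\eta).$$

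*(a) If $\alpha>0$ and $\psi'$ maps $[0,\infty)$ onto itself, then $\lambda$ is differentiable and $\Gamma(\lambda)=C$.*

*(b) If $\alpha\ne0$ and $\psi'$ maps $R$ onto itself, then $\Gamma(\varphi)=E$.*

For $\alpha>0$, both parts apply to $\psi(\zeta)=\zeta^2/(2\alpha)$, which gives Rockafellar's Lagrangian, and to Mangasarian's smoother choice $\psi(\zeta)=\zeta^4/(4\alpha)$.

## APPENDIX

### Proof of Theorem 2.2

Write $(\theta^i,C_i)=(\lambda,C)$ for $i\le m$ and $(\theta^i,C_i)=(\varphi,E)$ for $i>m$. Conditions 1.2 then read

**A.1**
$$\nabla f(\bar x)+\sum_i\bar u_i\nabla g_i(\bar x)=0,\qquad (g_i(\bar x),\bar u_i)\in C_i\ \text{ for all } i.$$

By the chain rule, $(\bar x,\bar y)$ is stationary exactly when $\theta^i_2(g_i(\bar x),\bar y_i)=0$ for all $i$ and the numbers $\bar u_i=\theta^i_1(g_i(\bar x),\bar y_i)$ satisfy the equation in A.1. Each $\bar y_i$ can be chosen separately. So the vectors $\bar u$ that arise from stationary points $(\bar x,\bar y)$ are exactly the solutions of

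**A.2**
$$\nabla f(\bar x)+\sum_i\bar u_i\nabla g_i(\bar x)=0,\qquad (g_i(\bar x),\bar u_i)\in \Gamma(\theta^i)\ \text{ for all } i.$$

(a) System A.1 has a solution, by hypothesis or by theorem 3.2, which is proved independently below. Conditions i and i′ say that $C_i\subset\Gamma(\theta^i)$, so this solution satisfies A.2.

(b) By ii, at a zero of $\lambda_2$ either $\xi=0$ and $\lambda_1\ge0$, or $\xi<0$, $\eta=0$ and $\lambda_1=0$. Together with ii′ this gives $\Gamma(\theta^i)\subset C_i$, so A.2 implies A.1.

For the last assertion let $x$ be feasible. Each function $\bar u_ig_i$ is quasiconvex at $\bar x$, zero at $\bar x$ and nonpositive at $x$. It is therefore nonpositive on the segment between them, and so $\bar u_i\nabla g_i(\bar x)(x-\bar x)\le0$. Now A.1 gives $\nabla f(\bar x)(x-\bar x)\ge0$, and pseudoconvexity gives $f(x)\ge f(\bar x)$. ∎

### Proof of Remark 2.5

The preceding proof uses i, i′, ii and ii′ only through the stated inclusions. For necessity, take any $(\xi,\mu)\in R^2$, and let $n=k=1$, $f(x)=-\mu x$, $g_1(x)=\xi+x$ and $\bar x=0$. Then A.1 is solvable exactly when $(\xi,\mu)\in C_1$, and A.2 is solvable exactly when $(\xi,\mu)\in\Gamma(\theta^1)$. The choices $m=1$ and $m=0$ give the claims for $\lambda$ and $\varphi$ respectively. ∎

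### Proof of Theorem 3.2

*Reduction.* Take $\bar x=0$, and put $g_0=f-f(0)$ and $a_i=\nabla g_i(0)$. Inactive constraints hold near $0$ by continuity at $0$, so we delete them and give them zero multipliers. Thus $g_i(0)=0$ for $i=0,\dots,k$.

Under Q1, differentiating $f$ along the arcs shows that $0$ minimizes $a_0x$ on $Z$. This linear problem has the same conditions 1.2, and it satisfies Q2 with $z=0$. So we may assume Q2 or Q3. With $z$ as given there, split $\{1,\dots,k\}$ into
$$S=\{i\mid a_iz<0\}\subset\{1,\dots,m\},\qquad T=\{i\mid a_iz=0\}.$$

Under Q3, $T$ indexes the equality constraints. Under Q2, replace $g_i(x)$ by $a_ix$ for each $i\in T$. This leaves 1.2 unchanged. By pseudoconcavity, and pseudoconvexity for the equalities, it can only shrink the feasible set, so $0$ remains a local solution. In both cases the $g_i$ with $i\in T$ are now continuously differentiable at $0$.

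*Minimization.* Let $0<\varepsilon<1/(k+1)$. Choose $\delta\in(0,\varepsilon)$ so small that, on the ball $B=\{x\mid |x|\le\delta\}$,

- no feasible point has $g_0(x)<0$;
- $g_i(x)\le a_ix+\varepsilon|x|$ for $i\in S\cup\{0\}$;
- the $g_i$ with $i\in T$ are continuous and have partial derivatives.

Put $p_i=g_i$ for $i\in T$, and

**A.3**
$$p_i(x)=a_ix+\varepsilon\sqrt{|x|^2+\delta^4}\qquad\text{for } i\in S\cup\{0\}.$$

For the latter indices, $p_i>g_i$ on $B$ and $|\nabla p_i-a_i|\le\varepsilon$. Define the residual
$$r=(r_0,\dots,r_k)=\big((p_0)_+,\dots,(p_m)_+,\ p_{m+1},\dots,p_k\big).$$
It has no zero in $B$, because a zero would be a feasible point with $g_0<0$. Also $|r(0)|\le(k+1)\varepsilon\delta^2<\delta^2$.

Let $x^\varepsilon$ minimize the continuous function $|r(x)|+|x|^2$ on $B$. Then $|x^\varepsilon|^2\le|r(0)|<\delta^2$, so $x^\varepsilon$ is an interior point. Since $r(x^\varepsilon)\neq0$ and $(t_+)^2$ has derivative $2t_+$, the partial derivatives of this function exist at $x^\varepsilon$, and they must vanish:

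**A.4**
$$\sum_{i=0}^k u_i^\varepsilon\,\nabla p_i(x^\varepsilon)+2x^\varepsilon=0,\qquad\text{where } u^\varepsilon=\frac{r(x^\varepsilon)}{|r(x^\varepsilon)|}.$$

Let $\varepsilon\to0$ along a sequence on which the unit vectors $u^\varepsilon$ converge, say to $u$. Then $x^\varepsilon\to0$ and $\nabla p_i(x^\varepsilon)\to a_i$ for every $i$. Hence

**A.5**
$$\sum_{i=0}^k u_ia_i=0,\qquad |u|=1,\qquad u_0,\dots,u_m\ge0.$$

*Positivity of $u_0$.* Suppose that $u_0=0$. Multiplying the equation in A.5 by $z$ gives $u_i=0$ for $i\in S$. So $\sum_{i\in T}u_ia_i=0$, with coefficients not all zero.

Under Q3 this contradicts linear independence. Under Q2, take $\varepsilon$ so far along the sequence that $u_iu_i^\varepsilon>0$ whenever $u_i\ne0$. For each such $i$, the number $r_i(x^\varepsilon)$ has the sign of $u_i$. Being nonzero, it equals $p_i(x^\varepsilon)=a_ix^\varepsilon$. Thus $\sum_{i\in T}u_ia_ix^\varepsilon>0$, which is again a contradiction.

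Therefore $u_0>0$, and $\bar u_i=u_i/u_0$ satisfies 1.2. ∎

### Proof of Theorem 4.1

(a) The hypotheses force $\psi'(0)=0$. Hence $\psi(\zeta_+)$ is differentiable with derivative $\psi'(\zeta_+)$, and $\lambda$ is differentiable. Since $\psi'$ is injective,
$$\lambda_2(\xi,\eta)=0\iff(\alpha\xi+\eta)_+=\eta\iff\max(\alpha\xi,-\eta)=0\iff(\xi,\eta)\in C.$$
At these points $\lambda_1=\alpha\psi'(\eta)$, and the map $(\xi,\eta)\mapsto(\xi,\alpha\psi'(\eta))$ takes $C$ onto $C$.

(b) In the same way, $\varphi_2(\xi,\eta)=0$ exactly when $\xi=0$, and $\varphi_1(0,\eta)=\alpha\psi'(\eta)$ takes every real value. ∎
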